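# THE EXACT RANGE OF KANNAN TYPE INEQUALITIES IN BANACH, HILBERT AND FUZZY NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine the coefficients $0\le a<1$, $b\ge 0$ for which the inequality
$$\|Tx-Ty\|\le a\|x-y\|+b\,(\|x-Tx\|+\|y-Ty\|)$$
forces a fixed point of a self mapping $T$, not assumed continuous. It does so on every nonempty closed convex subset of every Banach space if and only if $2b<a/\ln\frac1{1-a}$. It does so on every nonempty closed convex subset of an infinite dimensional Hilbert space if and only if $2b^2<a/\operatorname{artanh}a$. Both right hand sides are read as $1$ at $a=0$. The theorems of Kannan, Reich and Greguš require $a+2b\le1$. In both new ranges the fixed point is the limit of an explicit iteration. We also find the largest possible minimal displacement of mappings which are Lipschitz up to an additive error on bounded convex sets, we identify the continuous t-norms for which a fuzzy version of the Banach space theorem holds, and we show that Kannan's theorem holds for all $b<1$ exactly in hyperconvex metric spaces.

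**KEYWORDS:** Kannan type mapping, Greguš theorem, minimal displacement, Hadžić type t-norm, hyperconvex space.

**AMS Subject Classification:** 47H10; 47H09; 54H25.

## 1. Introduction

For a self mapping $T$ of a metric space, write $r(x)=d(x,Tx)$ and consider the inequality
$$d(Tx,Ty)\le a\,d(x,y)+b\,(r(x)+r(y))\quad\text{for all }x,y. \tag{1.1}$$
Kannan [1] proved that in a complete space $T$ has a fixed point if $a=0$ and $b<\frac12$. Subrahmanyam [2] showed that this property characterizes completeness. Reich [3] extended Kannan's theorem to $a+2b<1$. In general complete spaces nothing more is true, as the interchange of two points shows. Dutta, Choudhury and Das [4] studied Kannan type inequalities in fuzzy metric spaces with Hadžić type t-norms. They stressed that the mappings may be discontinuous, that they detect a property of the underlying space, and that the theory depends on the t-norm. Their paper is our starting point.

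Convexity allows larger coefficients. Greguš [5] proved that on closed convex subsets of Banach spaces (1.1) forces a fixed point when $a+2b=1$ and $0<a<1$. Extensions of his theorem are found in [6, 7], and a related result for uniformly convex spaces in [8]. In these works the coefficients still add up to at most one. Larger coefficients are allowed in [9], at the price of assuming asymptotic regularity. Recent work on the weakest Kannan type conditions [10] concerns general complete metric spaces. To our knowledge the exact range of $(a,b)$ has not been found before, either for Banach spaces or for Hilbert spaces.

In this paper we find both ranges. For $0\le a<1$, the next table gives the necessary and sufficient condition for (1.1) to force a fixed point throughout each class, together with the critical value of $b$ in two cases.

| Class of nonempty domains | Condition | $a=0$ | $a=0.99$ |
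|---|---|---|---|
| Complete metric spaces [3] | $2b<1-a$ | 0.5 | 0.005 |
| Closed convex sets in Banach spaces | $2b<a/\ln\frac1{1-a}$ | 0.5 | 0.107… |
| Closed convex sets in Hilbert spaces | $2b^2<a/\operatorname{artanh}a$ | 0.707… | 0.432… |
| Hyperconvex metric spaces | $b<1$ | 1 | 1 |

Thus convexity changes the decay of the critical value, as $a\to1$, from linear to logarithmic. The same method extends Goebel's minimal displacement estimate [11], in its diameter form, to mappings with an additive error. In Section 4 we apply the Banach space result to fuzzy normed spaces, and we extend Subrahmanyam's theorem to larger Kannan constants.

Several ideas in the proofs come from elsewhere. Our iteration is a mean value process in the sense of Mann [12], which averages over many time scales at once. The Banach space counterexample uses a recursively defined transport metric, as Bravo and Cominetti [13] did for nonexpansive iterations. We estimate it with the counting argument of Golod and Shafarevich [14] and a factorization of words resembling that of Lyndon [15]. In Hilbert space we use a frequency domain argument in the spirit of [16], and Schoenberg's embedding [17].

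## 2. Preliminaries

All vector spaces are real. We write $t_+=\max\{t,0\}$ and $\mathbb N_0=\{0,1,2,\dots\}$.

**Definition 2.1** For $0\le a<1$ put
$$\Lambda_B(a)=\int_0^1\frac{ds}{1-as},\qquad \Lambda_H(a)=\int_0^1\frac{ds}{1-a^2s^2}.$$
Both equal $1$ at $a=0$. For $a>0$ they equal $\frac1a\ln\frac1{1-a}$ and $\frac1a\operatorname{artanh}a$ respectively.

**Definition 2.2** [18] A t-norm $*$ is an associative, commutative, nondecreasing operation on $[0,1]$ with unit $1$. It is of *Hadžić type* if the maps $u\mapsto u*\cdots*u$, with any number of factors, are equicontinuous at $1$.

**Lemma 2.3** [18] A continuous t-norm is of Hadžić type if and only if there are numbers $e<1$, arbitrarily close to $1$, with $e*e=e$.

**Definition 2.4** [19] Let $*$ be a continuous t-norm. A *fuzzy norm* on a vector space $X$ is a map $\mathcal N:X\times(0,\infty)\to(0,1]$ such that

(i) $\mathcal N(x,t)=1$ for all $t$ if and only if $x=0$,

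(ii) $\mathcal N(\lambda x,t)=\mathcal N(x,t/|\lambda|)$ for $\lambda\ne0$,

(iii) $\mathcal N(x+y,s+t)\ge\mathcal N(x,s)*\mathcal N(y,t)$,

(iv) $\mathcal N(x,\cdot)$ is continuous and tends to $1$ at infinity.

Then $M(x,y,t)=\mathcal N(x-y,t)$ is a fuzzy metric [20], nondecreasing in $t$. Convergence $x_n\to x$ means that $M(x_n,x,t)\to1$ for each $t>0$. Cauchy sequences and completeness are defined correspondingly.

**Definition 2.5** [21, 22] A nonempty family $(c_i,r_i)$ of points of a metric space $X$ and radii $r_i\ge0$ is *compatible* if $d(c_i,c_j)\le r_i+r_j$ for all $i,j$. The space is *hyperconvex* if the closed balls $B(c_i,r_i)$ of every compatible family have a common point. The *expansion constant* $E(X)$ is the infimum of all $\lambda\ge1$ such that the balls $B(c_i,\lambda r_i)$ of every compatible family have a common point.

**Lemma 2.6** [21, 23] Hyperconvex spaces are complete. A decreasing sequence of nonempty bounded hyperconvex subspaces of a metric space has nonempty intersection.

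For finitely supported probability vectors $\mu,\nu$ on a metric space, let $W_d(\mu,\nu)$ be the least value of $\sum\pi_{ij}d(i,j)$ over nonnegative matrices $\pi$ with marginals $\mu,\nu$. This is a metric. The next lemma combines Kantorovich duality with Birkhoff's theorem on doubly stochastic matrices.

**Lemma 2.7** [24] (i) Let $d$ be a metric on $\mathbb N_0$ whose nonzero values lie in $[\varepsilon,D]$, where $\varepsilon>0$. For $x\in\ell^1(\mathbb N_0)$ put
$$\|x\|_d=\Big|\sum_j x_j\Big|+\sup\Big\{\sum_j f(j)x_j:\ f(0)=0,\ |f(i)-f(j)|\le d(i,j)\Big\}.$$
Then $\|\mu-\nu\|_d=W_d(\mu,\nu)$ for finitely supported probability vectors.

(ii) If $\mu,\nu$ are the empirical distributions of two lists of $q$ points, then either list can be reordered so that the mean distance between corresponding entries is $W_d(\mu,\nu)$.

The norm in (i) is equivalent to the usual norm of $\ell^1$. For the lower estimate, take $f(j)=\frac\varepsilon2\operatorname{sign}x_j$ for $j\ge1$. We denote by $\Delta$ the closed bounded convex set of all probability vectors in $\ell^1(\mathbb N_0)$, and by $e_n$ the unit vectors.

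## 3. Main Results

We begin with the iteration.

**Definition 3.1.** Let $C$ be convex, $T:C\to C$ and $x_0\in C$. Fix an integer $N\ge4$, and put $L_i=N^{3i}$ for $1\le i\le N$ and $L=L_N$. Set $y_n=x_0$ for $n<0$, and for $n\ge0$ set
$$x_n=\frac1N\sum_{i=1}^N\frac1{L_i}\sum_{h=1}^{L_i}y_{n-h},\qquad y_n=Tx_n. \tag{3.1}$$

Given a seminorm, write
$$D_i(n)=\max_{1\le h\le L_i}\|y_n-y_{n-h}\|,\qquad D_i^*(n)=\max_{n-L\le j\le n}D_i(j).$$

**Lemma 3.2.** *For $n\ge0$ we have $r(x_n)\le\frac1N\sum_iD_i(n)$. For $n\ge L$ and $1\le h\le L_i$ we have*
$$\|x_n-x_{n-h}\|\le\frac iN D_i^*(n)+N^{-3}D_N^*(n). \tag{3.2}$$

**Proof.** The first claim is immediate from (3.1). The vector $x_n-x_{n-h}$ is the mean, over $s=1,\dots,N$, of the vectors
$$\frac1{L_s}\sum_{j=1}^{L_s}(y_{n-j}-y_{n-j-h})=\frac1{L_s}\sum_{j=1}^{h}(y_{n-j}-y_{n-j-L_s}).$$
For $s\le i$, the left side has seminorm at most $D_i^*(n)$. For $s>i$, the right side has seminorm at most $(h/L_s)D_N^*(n)\le N^{-3}D_N^*(n)$. □

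The next theorem applies to (1.1) with $k=2b$.

**Theorem 3.3.** *Let $0\le a<1$, $k\ge0$ and $k\Lambda_B(a)<1$. There is an integer $N$, depending only on $a$ and $k$, with the following property. Let $C$ be a nonempty convex set in a seminormed space, and let $T:C\to C$ satisfy*
$$\|Tx-Ty\|\le a\|x-y\|+k\max\{r(x),r(y)\}\quad(x,y\in C). \tag{3.3}$$
*Then $\|y_n-y_{n-1}\|$ and $r(x_n)$ tend to zero geometrically in (3.1). If $C$ is a closed convex subset of a Banach space, then $T$ has a unique fixed point, and $x_n$ converges to it geometrically.*

**Proof.** Put $c_i=(1-ai/N)^{-1}$ and $\bar c=\frac1N\sum_i c_i$. As $N\to\infty$ we have $\bar c\to\Lambda_B(a)$. Hence we can choose $N$ so that
$$\gamma=1-k\bar c-\frac{aN^{-3}}{1-a}>0.$$
Let $M_n=\max_iD_i(n)/c_i$ and $M_n^*=\max_{n-L\le j\le n}M_j$. Note that $a\frac iNc_i=c_i-1$. For $n\ge L$, Lemma 3.2 and (3.3) give
$$D_i(n)\le\Big(a\frac iNc_i+aN^{-3}c_N+k\bar c\Big)M_n^*=(c_i-\gamma)M_n^*.$$
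So $M_n\le\theta M_n^*$, where $\theta=1-\gamma(1-a)<1$. It follows that $M_n\le\theta\max_{n-L\le j<n}M_j$, and therefore $M_n\to0$ geometrically. This proves the first assertion.

In the Banach case, $y_n$ converges geometrically to some $p\in C$, and so does $x_n$. Apply (3.3) to $x_n$ and $p$, and let $n\to\infty$. This gives $r(p)\le k\,r(p)$. Since $k<1$, we get $Tp=p$. Uniqueness follows from $a<1$. □

We now construct the extremal example. Choose a sequence $\mu_1,\mu_2,\dots$ in which every finitely supported rational probability vector on $\mathbb N_0$ occurs infinitely often, with $\mu_n$ supported in $\{0,\dots,n-1\}$. Given $a\ge0$ and $0<\varepsilon\le D$, define a symmetric function $d$ by $d(n,n)=0$ and
$$d(0,n)=D,\qquad d(m,n)=\min\{D,\ \varepsilon+aW_d(\mu_m,\mu_n)\}\quad(m,n\ge1,\ m\ne n). \tag{3.4}$$
This is a recursion on $\max\{m,n\}$. If $d$ is a metric on $\{0,\dots,n-1\}$, then the triangle inequality for $W_d$ shows that it is a metric on $\{0,\dots,n\}$. Thus $d$ is a metric on $\mathbb N_0$, with nonzero values in $[\varepsilon,D]$. For $a>0$ put
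$$\Phi(a,\varepsilon,D)=\frac1a\Big((a-1)D+\varepsilon+\varepsilon\ln\frac D\varepsilon\Big).$$

**Lemma 3.4.** *If $a>0$, then $\sum_j\mu_n(j)\,d(n,j)\ge\Phi(a,\varepsilon,D)$ for every $n\ge1$.*

**Proof.** Fix $n$, and let $q$ be a common denominator of $\mu_1,\dots,\mu_n$. Consider words in an alphabet of $q$ letters. For a nonempty word $w$, let $w'$ be $w$ with its first letter deleted.

*Step 1: labelling the words.* We define $z(w)\in\{0,\dots,n\}$ by induction on the length $|w|$, starting from $z(\emptyset)=n$.

- If $z(w)=0$, put $z(wx)=0$ for all letters $x$.
- Otherwise let $(z(wx))_x$ be a list with empirical distribution $\mu_{z(w)}$. If $w\ne\emptyset$ and $z(w')\ne0$, order this list by Lemma 2.7(ii), so that it is optimally matched with the already defined list $(z(w'x))_x$.

For $w\ne\emptyset$ put $\delta(w)=d(z(w),z(w'))$. The construction has three properties.

(a) If $z(w)\ne0$, then $z(wx)<z(w)$.

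(b) If $\delta(w)=0$, then $\delta(wx)=0$.

(c) If $0<\delta(w)<D$, then $z(w)\neq0$, $z(w')\ne0$ and $\delta(w)=\varepsilon+\frac aq\sum_x\delta(wx)$.

Call a nonempty word *live* if $0<\delta(u)<D$ for each of its nonempty prefixes $u$, the word itself included. Call a nonempty word $w$ *terminal* if $\delta(w)=D$ and all its proper nonempty prefixes are live. By (a) and (c), there are finitely many words of each kind. Put $t=a/q$ and
$$S=\sum_{w\text{ live}}t^{|w|},\qquad R=\sum_{w\text{ terminal}}t^{|w|}.$$
Repeated use of (c) gives
$$a\sum_j\mu_n(j)\,d(n,j)=t\sum_x\delta(x)=\varepsilon S+DR. \tag{3.5}$$

*Step 2: factorization.* Call a word *good* if no block of consecutive letters in it is terminal. The empty word is good, and so is every prefix of a good word.

Let $w$ be good and nonempty, and let $u$ be its shortest suffix with $z(u)=z(w)$. Since $z(w)<n$, the word $u$ is nonempty. Minimality gives $\delta(u)>0$. By (b), $\delta$ is positive on all nonempty prefixes of $u$. None of them has $\delta=D$, because the shortest such prefix would be terminal. Hence $u$ is live, and $z(w)=z(u)\ne0$.

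Removing such suffixes in turn, we write $w=u_1\cdots u_s$, where each $u_j$ is live and $z(u_j)=z(u_1\cdots u_j)$. By (a), we have $z(u_1)>\dots>z(u_s)$. So the factors are distinct, and the *set* $\{u_1,\dots,u_s\}$ determines $w$. Consequently
$$G:=\sum_{w\text{ good}}t^{|w|}\le\prod_{u\text{ live}}(1+t^{|u|})\le e^S. \tag{3.6}$$

*Step 3: counting.* Let $w$ be good and let $x$ be a letter. Then $wx$ is either a nonempty good word, or a good word followed by a terminal word. Since $qt=a$, this gives $aG\le G-1+GR$. By (3.6), it follows that $R\ge a-1+e^{-S}$.

The right side of (3.5) is therefore at least $\varepsilon S+D(a-1+e^{-S})$. This expression is least when $e^{-S}=\varepsilon/D$, and there it equals $a\Phi(a,\varepsilon,D)$. □

**Theorem 3.5.** *Let $0\le a<1$ and $2b\Lambda_B(a)\ge1$. There are an equivalent norm on $\ell^1$ and a mapping $T:\Delta\to\Delta$ which satisfies (1.1) and has no fixed point.*

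**Proof.** Write $\Lambda=\Lambda_B(a)$. Take $\varepsilon=1$ and $D=1/(1-a)$ in (3.4). Then $\sum_j\mu_n(j)d(n,j)\ge\Lambda$ for all $n\ge 1$. This is Lemma 3.4 if $a>0$, and it is obvious if $a=0$.

Define a larger metric by $d'(i,j)=d(i,j)+2^{-i}+2^{-j}$ for $i\ne j$, and use the norm $\|\cdot\|=\|\cdot\|_{d'}$. The function $\sigma(x)=\sum_j2^{-j}x_j$ is continuous and positive on $\Delta$, and
$$\|\mu_n-e_n\|=\sum_j\mu_n(j)d'(n,j)\ge\Lambda+\sigma(\mu_n).$$
For $x\in\Delta$, choose $n=n(x)$ with $\eta(x):=\|x-\mu_n\|+2^{-n}$ so small that
$$\|x-e_n\|\ge\Lambda+\tfrac12\sigma(x)\ge\Lambda\,(1+2\eta(x)).$$
Put $Tx=e_{n(x)}$. Then $r(x)\ge\Lambda$, so $T$ has no fixed point. Using (3.4) and $W_d\le W_{d'}$, we obtain
$$\|Tx-Ty\|\le1+a\|x-y\|+\eta(x)+\eta(y)\le a\|x-y\|+\frac{r(x)+r(y)}{2\Lambda}.\qquad\square$$

**Theorem 3.6.** *Let $a>0$, $0<\varepsilon\le D$ and $(1-a)D\le\varepsilon$. Let $C$ be a nonempty convex subset of a normed space, of diameter at most $D$. If $T:C\to C$ satisfies $\|Tx-Ty\|\le a\|x-y\|+\varepsilon$ for all $x,y$, then*
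$$\inf_{x\in C}\|x-Tx\|\le\Phi(a,\varepsilon,D).$$
*For each such triple $(a,\varepsilon,D)$ the bound is best possible, even among closed convex subsets of Banach spaces.*

**Proof.** In (3.1) put $d_i=\limsup_nD_i(n)$, so that $d_i\le D$. Lemma 3.2 gives
$$d_i\le a\frac iNd_i+aN^{-3}D+\varepsilon,\qquad \inf r\le\frac1N\sum_id_i.$$
Letting $N\to\infty$, and reading $\varepsilon/0$ as $\infty$, we obtain
$$\inf r\le\int_0^1\min\Big\{D,\frac{\varepsilon}{(1-as)_+}\Big\}\,ds=\Phi(a,\varepsilon,D).$$

For sharpness, use (3.4) with $\varepsilon-2a\eta$ in place of $\varepsilon$, where $\eta>0$ is small. The set $\Delta$ has diameter $D$ for $\|\cdot\|_d$. Put $Tx=e_n$, where $\|x-\mu_n\|_d\le\eta$. This mapping satisfies the hypothesis, and Lemma 3.4 gives $r(x)\ge\Phi(a,\varepsilon-2a\eta,D)-\eta$. Now let $\eta\to0$. □

For $a=1$ the bound is $\varepsilon(1+\ln(D/\varepsilon))$. For $a>1$ and $\varepsilon\to0$, it tends to Goebel's bound $(1-1/a)D$.

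We turn to Hilbert spaces. For complex $\zeta$ with $|\zeta|\le1$ put
$$A_i=\frac1{L_i}\sum_{h=1}^{L_i}\zeta^h,\qquad P=\frac1N\sum_{i=1}^NA_i,\qquad m_i=\frac{\sum_{h=1}^{L_i}|1-\zeta^h|^2}{\sum_{h=1}^{L_i}(1+|\zeta|^{2h})}.$$

**Lemma 3.7.** *There is an absolute constant $c_0$ such that, for $N\ge4$ and $|\zeta|\le1$,*
$$\min\{1,L|1-\zeta|\}^2\le c_0m_N, \tag{3.7}$$
$$|1-P|^2\le\frac1N\sum_{i=1}^Nm_i\Big(1-\frac{N^2|P|^2}{i^2}\Big)+\frac{c_0}Nm_N. \tag{3.8}$$

**Proof.** Put $\tau=|1-\zeta|$. All implied constants below are absolute. The definitions give
$$|1-A_i|\le L_i\tau,\quad |A_i|\le\min\Big\{1,\frac2{L_i\tau}\Big\},\quad m_i\le\min\{2,(L_i\tau)^2\},\quad |m_i-1|\le2|A_i|.$$

If $L\tau\ge8$, then $m_N\ge\frac12$. If $L\tau<8$ and $h\le L/8$, then $|1-\zeta^h|\ge\tau(h-h^2\tau/2)\ge h\tau/2$. Summing over these $h$ gives $(L\tau)^2=O(m_N)$. This proves (3.7).

Let $\Xi$ be the first term on the right of (3.8).

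Suppose first that $L\tau\le1$. Then $|1-P|\le2L\tau/N$. For $i<N$ we have $m_i\le N^{-6}(L\tau)^2$, so $|\Xi|\le2(L\tau)^2/N$. Hence (3.8) follows from (3.7).

Suppose now that $L\tau>1$. By (3.7), it suffices to show that $\Xi=|1-P|^2+O(1/N)$. Let $j$ be the number of indices $i$ with $L_i\tau\le N^{-3/2}$, so that $j<N$. Then
$$|A_i-1|\le N^{-3/2},\quad m_i\le N^{-3}\qquad(i\le j),$$
$$|A_i|\le2N^{-3/2},\quad |m_i-1|\le4N^{-3/2}\qquad(i\ge j+2).$$
Thus $|NP-j|\le2$. With $\chi=|P|$, it follows that $|N\chi-j|\le2$ and $|P-\chi|\le4/N$.

In the sum defining $\Xi$, each summand with $i\le j$ is $O(1/N)$, and the summand with $i=j+1$ is $O(1)$. For $i\ge j+2$, the factor $1-N^2\chi^2/i^2$ lies in $[0,1]$. At most three indices $i\le j+1$ exceed $N\chi$. Therefore
$$\Xi=\frac1N\sum_{i=1}^N\Big(1-\frac{N^2\chi^2}{i^2}\Big)_++O(1/N)=\int_0^1\Big(1-\frac{\chi^2}{s^2}\Big)_+ds+O(1/N),$$
because the integrand is monotone with values in $[0,1]$. The integral equals $(1-\chi)^2$, which is $|1-P|^2+O(1/N)$. □

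**Theorem 3.8.** *Let $0\le a<1$, $b\ge0$ and $2b^2\Lambda_H(a)<1$. Every self mapping satisfying (1.1) on a nonempty closed convex subset of a Hilbert space has a unique fixed point. For a suitable $N$, depending only on $a$ and $b$, the iteration (3.1) converges to it geometrically.*

**Proof.** Note that $b<1$. The triangle inequality and (1.1) give
$$(1-b)r(x)\le(1+a)\|x-x_0\|+(1+b)r(x_0).$$
So, for any fixed $N$, the numbers $v_n=\|y_n-y_{n-1}\|$ grow at most exponentially. Call $\rho\in(0,1)$ *admissible* if $\sum\rho^{2n}v_n^2<\infty$. All sufficiently small $\rho$ are admissible.

*Step 1: an integral inequality.* Fix an admissible $\rho$ and an integer $m\ge0$. Put $\tilde y_n=y_{m+n}-y_m$ for $n\ge0$, and $\tilde y_n=0$ for $n<0$. Let $\tilde x_n$ be the average of the $\tilde y$'s prescribed by (3.1). Then $\tilde x_n=x_{m+n}-y_m$ for $n\ge L$.

Let $s>0$ and $as<1$. For $n\ge2L$ and $1\le h\le L$, (1.1) and the Cauchy–Schwarz inequality give
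$$\|\tilde y_n-\tilde y_{n-h}\|^2\le\frac{\|\tilde x_n-\tilde x_{n-h}\|^2}{s^2}+\frac{2b^2}{1-a^2s^2}\big(\|\tilde y_n-\tilde x_n\|^2+\|\tilde y_{n-h}-\tilde x_{n-h}\|^2\big). \tag{3.9}$$
For the remaining indices $0\le n<2L$, the left sides add up to at most
$$B:=4L^2\sum_{n=1}^{2L}v_{m+n}^2.$$

Since $\rho<1$ is admissible, $Y(\zeta)=\sum\tilde y_n\zeta^n$ is square integrable on $|\zeta|=\rho$, with values in the complexified space. On this circle put
$$d\omega=\|Y(\rho e^{\mathrm i\theta})\|^2\frac{d\theta}{2\pi},\qquad R=\int|1-P|^2d\omega.$$
The sequence $\tilde x$ has generating function $PY$. Multiply (3.9) by $\rho^{2n}$, sum over $n$, and use Parseval's identity. This gives
$$\int|1-\zeta^h|^2\Big(1-\frac{|P|^2}{s^2}\Big)d\omega\le\frac{2b^2(1+\rho^{2h})}{1-a^2s^2}R+B.$$
Now sum over $h\le L_i$ and divide by $\sum_{h\le L_i}(1+\rho^{2h})$:
$$\int m_i\Big(1-\frac{|P|^2}{s^2}\Big)d\omega\le\frac{2b^2}{1-a^2s^2}R+B. \tag{3.10}$$

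*Step 2: the choice of $N$.* Take $i=N$ and $s=2/(1+a)$ in (3.10). Since $|P|\le1<s$, we get $\int m_N\,d\omega\le K_0(R+B)$, where $K_0$ depends only on $a$ and $b$.

Next take $s=i/N$ in (3.10) and average over $i$. By (3.8),
$$R\le\Big(\frac{2b^2}N\sum_{i=1}^N\frac1{1-a^2i^2/N^2}+\frac{c_0K_0}N\Big)R+\Big(1+\frac{c_0K_0}N\Big)B.$$
As $N\to\infty$, the coefficient of $R$ on the right tends to $2b^2\Lambda_H(a)<1$. Fix $N$ so that this coefficient is less than $1$. Then $R$, and hence $\int m_N\,d\omega$, is bounded by a constant times $B$. By (3.7) we have $|1-\zeta|^2\le4c_0m_N$. Therefore
$$\sum_{n\ge1}\rho^{2n}v_{m+n}^2\le K\sum_{n=1}^{2L}v_{m+n}^2, \tag{3.11}$$
where $K\ge 2$ is independent of $m$ and of the admissible $\rho$.

*Step 3: increasing $\rho$.* Fix an admissible $\rho_1$, and put $K_1=K\rho_1^{-4L}$. For an admissible $\rho\ge\rho_1$, let $t_m=\sum_{n>m}\rho^{2n}v_n^2$. By (3.11) we have $t_m\le K_1(t_m-t_{m+2L})$. It follows that
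$$\rho^nv_n=O(\kappa^n),\qquad \kappa=(1-1/K_1)^{1/(4L)}<1.$$
Hence every positive number below $\min\{1,\rho/\kappa\}$ is admissible. Since $\kappa$ does not depend on $\rho$, finitely many repetitions produce an admissible $\rho>\kappa$. So $v_n\to0$ geometrically.

Thus $y_n$ and $x_n$ converge geometrically to a common limit $p$. Applying (1.1) to $x_n$ and $p$ gives $r(p)\le b\,r(p)$, so $Tp=p$. Uniqueness follows from $a<1$. □

**Theorem 3.9.** *Let $0\le a<1$, $b\ge0$ and $2b^2\Lambda_H(a)\ge1$. Every infinite dimensional Hilbert space has a self mapping which satisfies (1.1) and has no fixed point.*

**Proof.** It suffices to construct $T$ with
$$\|Tx-Ty\|\le a\|x-y\|+\sqrt2,\qquad r(x)^2\ge\Lambda_H(a). \tag{3.12}$$
We may assume that the space is separable, since preceding $T$ by an orthogonal projection preserves (3.12). If $a=0$, define $Tu=e_n$ on $\ell^2$, choosing $n$ with $2u_n\le\|u\|^2$. From now on let $a>0$.

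*Step 1: the continuous part.* Let $H=\bigoplus_{n\ge0}H_n$, where each $H_n$ is separable and infinite dimensional. Put $G_0=\{0\}$ and $G_n=H_0\oplus\dots\oplus H_{n-1}$. For a Hilbert space $G$, let $\mathcal F(G)=\bigoplus_{j\ge0}G^{\otimes j}$. For $\lambda>0$ and $x\in H$ define
$$E_\lambda(x)=e^{-\lambda\|x\|^2}\Big(\frac{(2\lambda)^{j/2}}{\sqrt{j!}}\,x^{\otimes j}\Big)_{j\ge0}\in\mathcal F(H).$$
Summing the exponential series gives
$$\langle E_\lambda(x),E_\lambda(y)\rangle=e^{-\lambda\|x-y\|^2},\qquad \operatorname{dist}(E_\lambda(x),\mathcal F(G_n))^2=1-e^{-2\lambda X_n},$$
where $X_n=\operatorname{dist}(x,G_n)^2$. The measure $d\nu=d\lambda/(2\sqrt\pi\lambda^{3/2})$ satisfies $\int(1-e^{-\lambda t^2})d\nu=t$ for $t\ge0$.

Put $K=H\oplus L^2(\nu;\mathcal F(H))$ and $K_n=G_n\oplus L^2(\nu;\mathcal F(G_n))$. Define $S:H\to K$ by
$$Sx=\Big(ax,\ (\sqrt2\,a)^{1/2}\big(E_\lambda(x)-E_\lambda(0)\big)_{\lambda>0}\Big).$$
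With $g(X)=a^2X+2a\sqrt X$, we obtain
$$\|Sx-Sy\|^2=a^2\|x-y\|^2+2\sqrt2\,a\|x-y\|,\qquad\operatorname{dist}(Sx,K_n)^2=g(X_n). \tag{3.13}$$

The spaces $K_n$ increase and have dense union in the separable space $K$. So there is a linear isometry $J:K\to H$ which maps $K_0$ onto a proper closed subspace of $H_0$, and maps $K_n\ominus K_{n-1}$ into $H_n$ for $n\ge1$. For $n\ge1$, the $H_n$-components of $JSx$ and of $x$ then have squared norms
$$\alpha_n=g(X_{n-1})-g(X_n)\quad\text{and}\quad\beta_n=X_n-X_{n+1}.$$

*Step 2: its displacement.* Put $s(0)=0$ and $s(X)=\min\{1,g'(X)^{-1/2}\}$ for $X>0$. This function increases strictly from $0$ to $1$ on $[0,X^*]$, where $X^*=a^2/(1-a^2)^2$, and it equals $1$ afterwards. On $[0,X^*]$ its inverse is $X=a^2s^4/(1-a^2s^2)^2$. Substitution and integration by parts give
$$I:=\int_0^{X^*}\frac{(1-s)^2}{s^2}\,dX=-1+\int_0^1\frac{2(1-s)}{(1-a^2s^2)^2}\,ds=\Lambda_H(a)-1.$$
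For the last equality, note that the integrand differs from $(1-a^2s^2)^{-1}$ by the derivative of $(s-a^{-2})/(1-a^2s^2)$, a function with equal values at $0$ and $1$.

Choose $\xi\in H_0$, orthogonal to the range of $J$, with $\|\xi\|=\sqrt{X^*}+\sqrt I$. We claim that
$$\|x-\xi-JSx\|^2>I\quad\text{for every }x\in H. \tag{3.14}$$
If $X_0=\|x\|^2<X^*$, this follows by taking the component along $\xi$. Suppose that $X_0\ge X^*$, and put $s_n=s(X_n)$. For $n\ge1$, the arithmetic–geometric mean inequality and the monotonicity of $s$ give
$$(\sqrt{\alpha_n}-\sqrt{\beta_n})^2\ge(1-s_n)\alpha_n-\frac{1-s_n}{s_n}\beta_n\ge\int_{X_n}^{X_{n-1}}\frac{1-s}{s^2}\,dX-\int_{X_{n+1}}^{X_n}\frac{1-s}s\,dX.$$
When $X_n=0$ we have $\beta_n=0$, and the term containing it is omitted. Since $X_n\to0$, there is a first $n$ with $X_n<X^*$, and for this $n$ the second inequality is strict. Summing over $n\ge1$, we get
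$$\|x-\xi-JSx\|^2>\int_0^{X_0}\frac{1-s}{s^2}\,dX-\int_0^{X_1}\frac{1-s}s\,dX\ge I.$$

*Step 3: the mapping.* On $H\oplus\ell^2$ put $T(x,u)=(\xi+JSx,\,e_n)$, with $n=n(x,u)$ chosen as follows. We have $\|u-e_n\|^2\ge1-2u_n$ and $u_n\to0$. So, by (3.14), we can choose $n$ with $r(x,u)^2\ge I+1=\Lambda_H(a)$. By (3.13), two points at distance $t$ have images at squared distance at most $a^2t^2+2\sqrt2\,at+2=(at+\sqrt2)^2$. This proves (3.12). □

**Corollary 3.10** Let $0\le a<1$ and $b\ge0$.

(i) Inequality (1.1) forces a fixed point on all nonempty closed convex subsets of all Banach spaces if and only if $2b\Lambda_B(a)<1$.

(ii) It forces a fixed point on all nonempty closed convex subsets of a given infinite dimensional Hilbert space if and only if $2b^2\Lambda_H(a)<1$.

**Proof.** Combine Theorems 3.3, 3.5, 3.8 and 3.9. □

Translations show that $a<1$ is necessary in both cases.

**Example 3.11** On a nonzero Banach space let $Tx=-\lambda(x)x$, where $\lambda(x)=1.3$ if $\|x\|$ is rational and $\lambda(x)=1.1$ otherwise. Then $\|Tx+0.9x\|\le\frac4{23}r(x)$. So (1.1) holds with $a=0.9$ and $b=\frac4{23}$. Here $a+2b>1.24$, whereas $2b\Lambda_B(a)<0.9$. The mapping is continuous only at $0$, and every nonzero Picard orbit is unbounded. By Theorem 3.3, the iteration (3.1), with a suitable $N$, converges to the fixed point $0$ from every starting point.

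## 4. Applications to results in fuzzy normed spaces and metric spaces

The iteration of Theorem 3.3 does not depend on the seminorm. We use this to treat the inequality
$$M(Tx,Ty,as+kt)\ge M(x,y,s)*M(x,Tx,t)*M(y,Ty,t)\quad(s,t>0). \tag{4.1}$$
For a single mapping of one variable, the Kannan type inequality of [4] implies (4.1) with $a=0$.

**Theorem 4.1** *Let $*$ be a continuous t-norm, $0\le a<1$ and $k>0$. The following are equivalent.*

*(i) In every complete fuzzy normed space with t-norm $*$, every self mapping of a nonempty closed convex set which satisfies (4.1) has a fixed point.*

*(ii) The t-norm $*$ is of Hadžić type and $k\Lambda_B(a)<1$.*

**Proof.** Assume (ii). For each $e\in(0,1)$ with $e*e=e$, the formula
$$\|x\|_e=\inf\{t>0:\mathcal N(x,t)\ge e\}$$
defines a seminorm. By Lemma 2.3, these seminorms separate points, and they give the same Cauchy and convergent sequences as $M$.

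In (4.1) take $s>\|x-y\|_e$ and $t>\max\{\|x-Tx\|_e,\|y-Ty\|_e\}$. The right side is then at least $e$. Hence (3.3) holds for each seminorm $\|\cdot\|_e$. By Theorem 3.3, the one sequence $y_n$ is Cauchy for all of them. So $y_n$ and $x_n$ converge to a point $p$ of the domain. As before, $\|p-Tp\|_e=0$ for every $e$, and thus $Tp=p$.

Suppose that $k\Lambda_B(a)\ge1$. Take the mapping of Theorem 3.5 with $b=k/2$, and put $\mathcal N(x,t)=t/(t+\|x\|)$. Condition (iii) of Definition 2.4 and inequality (4.1) hold for the minimum t-norm. They therefore hold for $*$, and (i) fails.

Suppose finally that $*$ is not of Hadžić type. By Lemma 2.3, some interval $[u_0,1)$ with $0<u_0<1$ contains no idempotent. By continuity, choose $u_{j+1}$ with $u_{j+1}*u_{j+1}=u_j$. This sequence increases strictly. Its limit is idempotent, so it equals $1$.

Put $c=\max\{2,2/k\}$. Let $F$ equal $u_0$ on $(0,c]$, equal $u_j$ on $[c^{2j},c^{2j+1}]$, and be affine on the intervals in between. Then $F(t/c)\ge F(t)*F(t)$ for all $t>0$. On $\mathbb R$, the formulas $\mathcal N(0,t)=1$ and $\mathcal N(x,t)=F(t/|x|)$ for $x\neq 0$ define a complete fuzzy norm.

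On $[-1,1]$ let $Tx=1$ for $x<0$ and $Tx=-1$ otherwise. Since $|Tx-Ty|\le2$ and $|x-Tx|\ge1$,
$$M(Tx,Ty,as+kt)\ge F(t/c)\ge F(t)*F(t)\ge M(x,Tx,t)*M(y,Ty,t).$$
So (4.1) holds, while $T$ has no fixed point. □

Lastly we describe what Kannan's theorem says about an individual metric space when $b$ may exceed $\frac12$. A *$b$-Kannan mapping* is a self mapping satisfying (1.1) with $a=0$.

**Theorem 4.2** *Let $X$ be a nonempty metric space.*

*(i) Let $0<b<1$. Every $b$-Kannan mapping of $X$ has a fixed point if and only if, for every compatible family with positive radii, there is $p\in X$ with $d(p,c_i)<r_i/b$ for all $i$. In particular, this holds if $b<1/E(X)$ and fails if $b>1/E(X)$.*

*(ii) If every $b$-Kannan mapping of $X$ has a fixed point for every $b\in(0,1)$, then $X$ is hyperconvex. Conversely, if $X$ is hyperconvex, then (1.1) forces a fixed point for all $a,b\in[0,1)$.*

**Proof.** (i) Let $T$ be a $b$-Kannan mapping without fixed points. Then $(Tx,\,b\,r(x))_{x\in X}$ is a compatible family with positive radii. A point $p$ as in the statement would satisfy $d(p,Tp)<r(p)$, which is absurd.

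Conversely, suppose that some such family admits no point $p$. For each $x$ choose $i$ with $d(x,c_i)\ge r_i/b$, and put $Tx=c_i$. By compatibility, $T$ is a $b$-Kannan mapping, and it has no fixed point.

(ii) Under the first hypothesis, $X$ is complete by [2]. A compatible family containing a zero radius has the corresponding centre as a common point, so we consider only positive radii.

Suppose first that the radii are bounded. By (i), with $b$ close to $1$, there is $p_1$ with $d(p_1,c_i)\le r_i+\frac12$ for all $i$. Given $p_n$ with $d(p_n,c_i)\le r_i+2^{-n}$, adjoin $(p_n,2^{-n})$ to the family and apply (i) again. We obtain $p_{n+1}$ with
$$d(p_{n+1},c_i)\le r_i+2^{-n-1},\qquad d(p_{n+1},p_n)\le2^{1-n}.$$
The limit of $p_n$ lies in all the balls.

For an arbitrary compatible family, the sets $A_n=\bigcap_{r_i\le n}B(c_i,r_i)$ are therefore nonempty and bounded for large $n$. They are also hyperconvex. Indeed, a compatible family centred in $A_n$ can have its radii truncated at $\operatorname{diam}A_n$, and can then be joined to the family defining $A_n$. Lemma 2.6 gives $\bigcap_nA_n\ne\emptyset$. Thus $X$ is hyperconvex.

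For the converse we use a selection argument as in [25]. By Zorn's lemma, there is a maximal partially defined mapping $S$ such that
$$d(Sx,Sx')\le a\,d(x,x'),\qquad d(Sx,Ty)\le a\,d(x,y)+b\,r(y)$$
for all $x,x'$ in its domain and all $y\in X$. For any $z\in X$, the pairs $(Sx,\,a\,d(x,z))$ and $(Ty,\,a\,d(y,z)+b\,r(y))$ form a compatible family. So $S$ extends to $z$, and by maximality it is defined on all of $X$. It is a contraction of a complete space, and hence has a fixed point $p$. Then $r(p)=d(Sp,Tp)\le b\,r(p)$, so $Tp=p$. □

The condition $b<1$ cannot be relaxed. On the hyperconvex space $\mathbb R$, the mapping equal to $1$ for $x<0$ and to $-1$ otherwise satisfies (1.1) with $a=0$ and $b=1$.

## 5. Conclusion

The classical requirement that the coefficients add up to at most one is not the true limit of Kannan type theorems on convex sets. The limit is $2b\Lambda_B(a)=1$ for Banach spaces taken together, and $2b^2\Lambda_H(a)=1$ for infinite dimensional Hilbert spaces. In both cases the theorem fails on the limiting curve itself. For inequality (4.1) in fuzzy normed spaces, equicontinuity of the iterates of the t-norm is necessary as well as sufficient.

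Two matters are not settled here. We have not determined the range for other individual Banach spaces, such as $L^p$ with $p\ne2$ finite, when $a>0$. Also, the iteration (3.1) has a very long memory, and we make no claim about its practical efficiency.
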